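# On the Sparsity and Margin of Rewards in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) seeks a reward function that explains an expert's policy, and L1 regularization is used in the hope that few states will carry a reward. This paper determines how many are needed. Let $\beta$ be the L1 margin of the problem, $H=1/(1-\gamma)$ its horizon, and $\omega\le H$ the largest difference in value that a unit reward at one state can create. We show that $N$ rewarded states suffice for margin $\beta-O(\omega/N)$, with no further dependence on the number of states, the number of actions or the horizon, and that this trade-off is optimal. General L1 classifiers admit only a rate of $N^{-1/2}$, with an additional logarithmic factor. In particular, the expert in a strictly separable task with episodes of any fixed length is explained by $O(1/\beta)$ rewarded states. The L1 support vector machine uses $\Theta(H/\beta)$ states in the worst case, but re-solving it $O(\log\log H)$ times with random weights attains the optimal $\Theta(\omega/\beta)$. The guarantee persists when the transitions are estimated from samples.

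## 1 Introduction

In Inverse Reinforcement Learning (IRL), one is given a Markov Decision Process (MDP) without its reward, together with the policy of an expert, and must find a reward that makes the policy optimal. Many rewards usually do so. Ng and Russell [13] added an L1 penalty to favor those that vanish at most states, and this penalty remains in use [15]. Komanduru and Honorio [8] formulated IRL as an L1 Support Vector Machine (SVM). They gave two reasons for the L1 norm: it encourages sparsity, and the associated margin $\beta$ controls the sample complexity. The sample complexity of IRL has since been studied in several settings [5, 9, 12]. We know of no work that determines how sparse a reward the margin guarantees, or whether the SVM finds it.

The closest results concern general linear classifiers. Maurey's sampling argument [14] sparsifies any classifier with an L1 margin. Grønlund, Larsen and Mathiasen [7] found the optimal trade-off: for $q$ data points with coordinates in $[-1,1]$, keeping $N$ coefficients loses $O(\sqrt{\log(2+q/N)/N})$ in margin, and no better bound holds in general. The data points of an IRL problem with $n$ states and $k$ actions have coordinates bounded by a quantity $\omega$ defined below. Hence $O(\omega^2\beta^{-2}\log(nk))$ rewarded states suffice.

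This paper shows that IRL problems admit much sparser solutions. Their data points lie in a convex body whose coordinate projections all have very small volume. This leads to a randomized reweighting of the SVM that loses only $O(\omega/N)$ in margin. A family of two-action MDPs gives a matching lower bound, and shows that the original SVM can reward a constant fraction of all states when a bounded number would do. As a by-product, every irreducible Markov chain with Kemeny constant $K$ has a set of at most $N$ states that is reached from every start in expected time $O(K/N)$.

Several ingredients are borrowed. Random L1 weights appear in the randomized lasso [11], and repeated reweighting in [2]. Sparsifying in stages with geometrically summable losses is standard and is used in [7]. Volume bounds are a familiar tool for sparsification and vector balancing [3]. The factorization of a Green's determinant by successively deleting states is known from the analysis of Wilson's algorithm; see [1].

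## 2 Preliminaries

We use the setting of [8], in which

- $S$ is a set of $n\ge2$ states and $A=\{a_1,\dots,a_k\}$ is a set of $k\ge2$ actions;
- $P_a$ is the stochastic transition matrix of action $a$, with $i$-th row $P_a(i)$;
- $\gamma\in(0,1)$ is the discount factor and $H=1/(1-\gamma)$ is the horizon;
- a reward is a vector $R\in\mathbb R^S$, and $\|R\|_0$ is the size of its support.

The expert always plays $a_1$. Write $P=P_{a_1}$ and $G=(I-\gamma P)^{-1}$, so that the expert's value function is $V=GR$. Let
$$F_{ai}^T=(P(i)-P_a(i))G,\qquad M(R)=\min_{a\ne a_1,\ i\in S}F_{ai}^TR .$$
The expert's policy is the unique optimal policy if and only if $M(R)>0$ [13]. Define
$$\beta=\max_{\|R\|_1\le1}M(R),\qquad \beta_N=\max_{\|R\|_1\le1,\ \|R\|_0\le N}M(R).$$
We assume $\beta>0$, which is the strict separability condition of [8]. Some reward on at most $N$ states makes the expert uniquely optimal exactly when $\beta_N>0$. The L1 SVM is
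$$\underset{R}{\text{minimize}}\ \ \|R\|_1\qquad\text{subject to}\quad M(R)\ge1, \tag{2.1}$$
and its optimal value is $1/\beta$.

The span of a vector is $\operatorname{sp}(V)=\max_xV(x)-\min_xV(x)$.

**Definition 2.1 (Influence).** The influence of a state $y$ is $\omega(y)=\operatorname{sp}(G(\cdot,y))$. We put $\omega=\max_y\omega(y)$ and $\|R\|_\omega=\sum_y\omega(y)|R(y)|$.

Since $|F_{ai}(y)|\le\omega(y)$, we have $\beta\le\omega$. Let $\tau_B$ be the first time $t\ge0$ at which the chain $P$ is in the set $B$. The next lemma shows that influence can remain bounded as the horizon grows. Proofs omitted from the main text are in Appendix A.

**Lemma 2.1.**

1. For every $y$, we have $1/2\le\omega(y)\le G(y,y)\le H$.
2. Suppose that the expert's chain runs in episodes of a fixed length, that the state includes the step number, and that each episode starts from the same distribution. Then $\omega\le2$.
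3. If $P$ is irreducible with stationary distribution $\pi$, then $\omega(y)\le2\pi(y)\max_x\mathbb E_x\tau_y$.

## 3 Geometric analysis of sparsity

All the points $F_{ai}$ lie in the compact convex set
$$Z=\{G^T\mu:\ \mathbf 1^T\mu=0,\ \|\mu\|_1\le2\}.$$
For $B\subseteq S$, let $Z_B$ be the projection of $Z$ onto the coordinates in $B$. It lies in a box with sides $2\omega(y)$. The convex hull of a general data set can fill such a box. The Markov property forces $Z_B$ to occupy a factorially small part of it.

**Theorem 3.1.** For every $B\subseteq S$ with $|B|=r\ge1$,
$$\operatorname{vol}(Z_B)\le\frac r4\cdot\frac{8^r}{r!}\prod_{y\in B}\omega(y).$$

In a weighted L1 problem, a state can carry a nonzero reward only if the dual certificate equals its weight in absolute value. By Theorem 3.1, no point of $Z$ is likely to match many random weights at once.

**Lemma 3.1.** Let $S'\subseteq S$ have $s\ge1$ elements and let $\kappa>0$. For $y\in S'$, let the $c_y$ be independent, each uniform on an interval of length $\kappa\omega(y)$. With probability at least $24/25$,
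$$\#\{y\in S':|z_y|=c_y\}<\sqrt{60s/\kappa}\qquad\text{for every }z\in Z .$$

*Proof.* Let $r=\lceil\sqrt{60s/\kappa}\,\rceil$. If the conclusion fails, then for some $B\subseteq S'$ of size $r$, the vector $(c_y)_{y\in B}$ lies in the image of $Z_B$ under coordinatewise absolute value. This map is an isometry on each orthant, so it does not increase volume. The density of $(c_y)_{y\in B}$ is at most $\prod_{y\in B}(\kappa\omega(y))^{-1}$. By Theorem 3.1 and a union bound, the failure probability is at most
$$\frac{s^r}{r!}\cdot\frac r4\cdot\frac{(8/\kappa)^r}{r!}\le\frac1{8\pi}\left(\frac{8e^2s}{\kappa r^2}\right)^r<\frac1{25}.$$
Here we used $r!\ge\sqrt{2\pi r}\,(r/e)^r$ and $8e^2<60$. ∎

## 4 Formulation of the reweighted problem

It is convenient to treat a general objective
$$f(R)=\lambda\|R\|_1+\Phi(GR), \tag{4.1}$$
where $\lambda\ge0$ and $\Phi:\mathbb R^S\to\mathbb R$ is convex and satisfies
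$$|\Phi(V)-\Phi(V')|\le\operatorname{sp}(V-V').$$
For IRL we use the soft-margin SVM
$$f(R)=\frac\beta2\|R\|_1+\bigl(1-M(R)\bigr)_+ . \tag{4.2}$$
It has the form (4.1) because $|(P(i)-P_a(i))V|\le\operatorname{sp}(V)$. The number $\beta$ is obtained by solving (2.1).

Throughout, $C=3000$. We have not optimized constants.

**Algorithm 1.** The input is an objective $f$, a reward $R^\circ$ and an integer $N\ge1$. Set $R=R^\circ$. While $s=\|R\|_0>N$, do the following.

1. Set $\eta=\frac13\sqrt{N/s}$ and draw independent $\xi_y$ uniformly from $[0,1]$.
2. Find any solution of
$$\underset{R':\ \operatorname{supp}R'\subseteq\operatorname{supp}R}{\text{minimize}}\quad f(R')+\frac CN\sum_y(1+\eta\xi_y)\,\omega(y)\,|R'(y)| . \tag{4.3}$$
3. If $\|R'\|_0\le\frac N4(s/N)^{3/4}$, accept the trial and replace $R$ by $R'$.

Output $R$.

For the objective (4.2), Problem (4.3) is a linear program. The perturbation $\eta$ starts small and grows as the support shrinks, which keeps its total cost bounded.

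## 5 Correctness and sparsity of the recovered reward

**Theorem 5.1.** Let $f$ have the form (4.1). Suppose that $R^\circ$ minimizes $f$ among the rewards supported in $\operatorname{supp}R^\circ$. Then Algorithm 1 outputs a reward with
$$\operatorname{supp}R\subseteq\operatorname{supp}R^\circ,\qquad\|R\|_0\le N,\qquad f(R)\le f(R^\circ)+\frac{2C\|R^\circ\|_\omega}{N}.$$
The expected number of trials is $O(\log\log(3+\|R^\circ\|_0/N))$.

*Proof.* On the feasible set of (4.3) we have $f\ge f(R^\circ)$, and the added term is a norm. Hence a minimizer $R'$ exists.

*Acceptance.* Put
$$c_y=\lambda+\frac CN(1+\eta\xi_y)\,\omega(y).$$
The optimality condition for (4.3) gives a subgradient $\mu$ of $\Phi$ at $GR'$ such that
$$(G^T\mu)_y=-c_y\operatorname{sign}R'(y)\qquad\text{whenever }R'(y)\ne0 .$$
Every subgradient satisfies $\mu^Tu\le\operatorname{sp}(u)$ for all $u$. Taking $u=\pm\mathbf 1$ and $u=\operatorname{sign}\mu$ gives $\mathbf 1^T\mu=0$ and $\|\mu\|_1\le2$. Thus $G^T\mu\in Z$.

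Apply Lemma 3.1 with $S'=\operatorname{supp}R$ and $\kappa=C\eta/N$. Conditionally on the past, with probability at least $24/25$,
$$\|R'\|_0<\sqrt{\frac{60sN}{C\eta}}=\sqrt{\frac{180}{C}}\;N\Bigl(\frac sN\Bigr)^{3/4}\le\frac N4\Bigl(\frac sN\Bigr)^{3/4}.$$
In that case the trial is accepted.

*Number of trials.* Let $R_0=R^\circ,R_1,\dots$ be the successive values of $R$, and let $v_t=\|R_t\|_0/N$. Then $v_{t+1}\le v_t^{3/4}/4$. After $O(\log\log(3+v_0))$ acceptances we have $v_t\le4$, and at most one more ends the algorithm. Each acceptance takes at most $25/24$ trials in expectation.

*Loss.* Every trial starts from $v_t>1$, and an acceptance gives $v_{t+1}\le v_t/4$. Summing backwards from the last acceptance, the parameters $\eta_t=\frac13v_t^{-1/2}$ satisfy
$$\sum_t\eta_t\le\tfrac13\bigl(1+\tfrac12+\tfrac14+\cdots\bigr)=\tfrac23 .$$
Define
$$E_t=f(R_t)-f(R^\circ)+\frac CN\|R_t\|_\omega .$$
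Since $R_t$ is feasible for the problem that $R_{t+1}$ solves, and $0\le\xi_y\le1$,
$$E_{t+1}\le E_t+\eta_t\frac CN\|R_t\|_\omega\le(1+\eta_t)E_t .$$
The last step uses $f(R_t)\ge f(R^\circ)$. The final value of $E_t$ is therefore at most $e^{2/3}E_0\le2C\|R^\circ\|_\omega/N$. ∎

The first consequence concerns arbitrary Markov chains.

**Corollary 5.1.** For every stochastic matrix $P$, reward $R^\circ$ and $N\ge1$, there is a reward $R$ supported on at most $N$ states of $\operatorname{supp}R^\circ$ such that
$$\operatorname{sp}(GR-GR^\circ)\le 2C\|R^\circ\|_\omega/N .$$

*Proof.* Take $\lambda=0$ and $\Phi(V)=\operatorname{sp}(V-GR^\circ)$. ∎

For an undiscounted walk along a path, the corresponding statement is the classical $1/N$ rate for approximating a function of bounded variation by step functions [4]. The corollary gives that rate on every chain.

We now come to the main result.

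**Theorem 5.2.** Let $R^\circ$ solve (2.1) and let $\bar\omega=\|R^\circ\|_\omega/\|R^\circ\|_1\le\omega$. For every $N\ge1$,
$$\beta_N\ge\beta-\frac{4C\bar\omega}{N}.$$
If $N>4C\bar\omega/\beta$, Algorithm 1 with objective (4.2) outputs a nonzero $R$ with $\|R\|_0\le N$ and $M(R)/\|R\|_1\ge\beta-4C\bar\omega/N$. In particular, a reward on $O(\omega/\beta)$ states makes the expert's policy uniquely optimal.

*Proof.* Put $\varepsilon=4C\bar\omega/(\beta N)$. Since $\beta_N\ge0$, we may assume $\varepsilon<1$. For any reward $R$, write $b=\beta\|R\|_1$. Then $M(R)\le b$, so
$$2f(R)\ge b+2(1-b)_+\ge1=2f(R^\circ).$$
Thus Theorem 5.1 applies. As $\|R^\circ\|_\omega=\bar\omega/\beta$, the output satisfies
$$b+2(1-M(R))_+\le1+\varepsilon .$$
This forces $M(R)>0$. It also gives $b\le(1+\varepsilon)M(R)$. Indeed, this is immediate if $M(R)\ge1$, and otherwise
$$b\le2M(R)-(1-\varepsilon)\le(1+\varepsilon)M(R).$$
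Hence $M(R)/\|R\|_1\ge\beta/(1+\varepsilon)\ge\beta(1-\varepsilon)$. ∎

The unmodified SVM satisfies a weaker bound. Its proof is the duality count known from L1-regularized PageRank [6].

**Lemma 5.1.** Every solution of (2.1) has at most $2H/\beta$ nonzero entries.

*Proof.* Linear programming duality gives $u_{ai}\ge0$ with $\sum u_{ai}=1/\beta$ such that $z=\sum u_{ai}F_{ai}$ has $|z_y|=1$ on the support of every solution. The rows of $G$ are nonnegative and sum to $H$. Therefore $\|F_{ai}\|_1\le2H$ and $\|z\|_1\le2H/\beta$. ∎

**Remark 5.1.** By Lemma 5.1 and $\bar\omega\ge1/2$, the algorithm in Theorem 5.2 starts with $\|R^\circ\|_0/N\le H$. It therefore solves $O(\log\log(3+H))$ linear programs in expectation, whatever the values of $n$ and $k$.

A single family of MDPs shows that Theorem 5.2 and Lemma 5.1 are both optimal.

**Theorem 5.3.** Let $\gamma\in(0,1)$, let $1\le w\le H$, and let $L\ge w$ be an integer. There is an IRL problem with
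$$k=2,\qquad n=4L\lfloor H/w\rfloor+3,\qquad\omega\le3w,\qquad\beta=\frac{w}{6L+4w}$$
that has the following properties.

1. Every reward with $M(R)>0$ has at least $w/(10\beta)$ nonzero entries.
2. For $1\le N\le H/(80\beta)$, we have $\beta_N\le\bigl(\beta-\frac{w}{1100N}\bigr)_+$.
3. Every solution of (2.1) has at least $(n-3)/4\ge H/(20\beta)$ nonzero entries.

## 6 Concentration and sample complexity

Suppose now that each row $P_a(i)$ is estimated by the empirical distribution $\hat P_a(i)$ of $m$ independent transitions. Hats denote quantities computed from the estimates, and $\|\cdot\|_\infty$ is the largest absolute entry of a vector or matrix.

**Lemma 6.1.** Let $\delta\in(0,1)$ and $\Delta=\omega\sqrt{\log(2n^2k/\delta)/(2m)}$. With probability at least $1-\delta$,
$$\|\hat G-G\|_\infty\le H\Delta\qquad\text{and}\qquad\|\hat F_{ai}-F_{ai}\|_\infty\le2H\Delta\quad\text{for all }a,i .$$

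**Theorem 6.1.** Solve (2.1) for the estimated MDP. Run Algorithm 1 on its solution, with the estimated objective (4.2) and $N=\lceil12C\hat\omega/\hat\beta\rceil$. Let $\hat R$ be the output scaled to unit L1 norm. If
$$m\ge\frac{32H^2\omega^2}{\beta^2}\log\frac{2n^2k}{\delta},$$
then with probability at least $1-\delta$ the procedure is well defined and
$$\|\hat R\|_0\le\lceil20C\omega/\beta\rceil,\qquad F_{ai}^T\hat R\ge\beta/4\quad\text{for all }a\ne a_1,\ i\in S .$$

*Proof.* The assumption gives $2H\Delta\le\beta/4$. On the event of Lemma 6.1,
$$|\hat M(R)-M(R)|\le\beta\|R\|_1/4\qquad\text{for all }R .$$
Hence $\hat\beta\ge3\beta/4$. Also $\hat\omega\le\omega+2H\Delta\le5\omega/4$, since $\beta\le\omega$. These two bounds give $N\le\lceil20C\omega/\beta\rceil$. Theorem 5.2 for the estimated MDP gives $\hat M(\hat R)\ge2\hat\beta/3\ge\beta/2$, so $M(\hat R)\ge\beta/4$. ∎

The bound on $m$ does not contain the factor $n^2$ of the bound in [8]. We do not claim that it is optimal.

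## 7 Discussion

Consider the problems with horizon $H$, influence at most $\omega$ and margin at least $\beta$, where $3\le\omega\le H$, $\beta\le1/16$, and $n$ is unrestricted. The worst-case numbers of rewarded states are as follows.

| Reward | Rewarded states |
|---|---|
| From general sparsification [7] | $O(\omega^2\beta^{-2}\log(nk))$ |
| From the L1 SVM of [8] | $\Theta(H/\beta)$ |
| From Algorithm 1 | $\Theta(\omega/\beta)$ |
| Sparsest with $M(R)>0$ | $\Theta(\omega/\beta)$ |

The worst-case loss of margin is determined as well. Up to constant factors, it is the whole margin for $N$ below order $\omega/\beta$. It is $\omega/N$ from there until $N$ reaches order $H/\beta$, and it is zero for $N\ge2H/\beta$.

The gap between the SVM and the sparsest reward can be as large as possible. Take $w=L=1$ in Theorem 5.3 and let $\gamma\to1$. Then $\beta=1/10$, $\omega\le3$ and $n\to\infty$. The SVM rewards at least $(n-3)/4$ states, although a bounded number of states retain 99% of its margin.

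Corollary 5.1 also has a consequence that does not mention rewards. For an irreducible chain, the Kemeny constant $K=\sum_y\pi(y)\mathbb E_x\tau_y$ is independent of $x$, by the random target lemma [10]. Avena and Gaudillière [1] extended this fact to random target sets of any given size, with the hitting time averaged over the random set. The next result gives a single set that is reached quickly from every start.

**Corollary 7.1.** For every finite irreducible Markov chain and every $N\ge1$, some set $B$ of at most $N$ states satisfies
$$\max_x\mathbb E_x\tau_B\le48C\,K/N .$$

Reversibility is not required. The order is optimal: on the directed $n$-cycle, $K=(n-1)/2$, while every set of $N$ states has $\max_x\mathbb E_x\tau_B\ge n/N-1$.

## 8 Concluding remarks

Strict separability guarantees a sparse explanation of the expert, with the optimal trade-off $\omega/N$ between margin and sparsity. The L1 SVM need not attain this trade-off, but a few random reweightings of it do. Our bounds are optimal in the worst case and do not identify the sparsest reward of each individual MDP. The best constants, and an extension to the continuous-state setting of [5], remain open.

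## References

[1] L. Avena and A. Gaudillière. Random spanning forests, Markov matrix spectra and well distributed points. arXiv:1310.1723.

[2] E. Candès, M. Wakin and S. Boyd. Enhancing sparsity by reweighted $\ell_1$ minimization. *J. Fourier Anal. Appl.*, 2008.

[3] D. Dadush, A. Nikolov, K. Talwar and N. Tomczak-Jaegermann. Balancing vectors in any norm. *FOCS*, 2018.

[4] R. DeVore. Nonlinear approximation. *Acta Numerica*, 1998.

[5] G. Dexter, K. Bello and J. Honorio. Inverse reinforcement learning in a continuous state space with formal guarantees. arXiv:2102.07937.

[6] K. Fountoulakis, F. Roosta-Khorasani, J. Shun, X. Cheng and M. Mahoney. Variational perspective on local graph clustering. *Math. Program.*, 2019.

[7] A. Grønlund, K. G. Larsen and A. Mathiasen. Optimal minimal margin maximization with boosting. arXiv:1901.10789.

[8] A. Komanduru and J. Honorio. On the correctness and sample complexity of inverse reinforcement learning. arXiv:1906.00422.

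[9] A. Komanduru and J. Honorio. A lower bound for the sample complexity of inverse reinforcement learning. arXiv:2103.04446.

[10] D. Levin and Y. Peres. *Markov Chains and Mixing Times*, 2nd edition. AMS, 2017.

[11] N. Meinshausen and P. Bühlmann. Stability selection. *J. R. Stat. Soc. B*, 2010.

[12] A. M. Metelli, F. Lazzati and M. Restelli. Towards theoretical understanding of inverse reinforcement learning. arXiv:2304.12966.

[13] A. Ng and S. Russell. Algorithms for inverse reinforcement learning. *ICML*, 2000.

[14] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[15] H. Zhu, Y. Zhang and J. Boedecker. Inverse reinforcement learning via convex optimization. arXiv:2501.15957.

## Appendix A: Proofs of Lemmas and Theorems

### A.1 Proof of Lemma 2.1

Let $V=Ge_y$ be the value of a unit reward at $y$.

(1) We have $1=\operatorname{sp}(V-\gamma PV)\le2\omega(y)$. Also $V(x)=\mathbb E_x[\gamma^{\tau_y}]\,G(y,y)$ lies in $[0,G(y,y)]$, and $G(y,y)\le H$.

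(2) Let $\ell$ be the episode length, and let $v$ be the mean of $V$ under the starting distribution. An episode visits $y$ at most once, so $v\le1+\gamma^\ell v$. From any state the next episode starts within $\ell$ steps, so $\gamma^\ell v\le V(x)\le1+v$. Thus $\omega(y)\le1+(1-\gamma^\ell)v\le2$.

(3) Let $h(x)=\pi(y)\mathbb E_x\tau_y$. The mean return time to $y$ is $1/\pi(y)$, so conditioning on the first step gives $(I-P)h=\pi(y)\mathbf 1-e_y$. The matrix $W=(1-\gamma)GP$ is stochastic, and $G(I-P)=I-W$. Therefore
$$Ge_y=\pi(y)H\mathbf 1-h+Wh. \tag{A.1}$$
It follows that $\omega(y)\le2\operatorname{sp}(h)=2\max_xh(x)$. ∎

### A.2 Proof of Theorem 3.1

Let $Q$ be a nonnegative square matrix with row sums at most $\gamma$, and let $\Gamma=(I-Q)^{-1}$. Regard $Q$ as a chain with killing. Then $\Gamma(x,y)$ is the expected number of visits to $y$ from $x$. We use three facts.

(a) For a set $B$ of states, let $p_x(b)$ be the probability that the chain from $x$ first enters $B$ at $b$. By the strong Markov property,
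$$\Gamma(x,y)=\sum_{b\in B}p_x(b)\Gamma(b,y)\quad(y\in B),\qquad\sum_{b\in B}p_x(b)\le1 .$$

(b) Let $\Gamma_o$ be the corresponding matrix after deleting a state $o$ from $Q$, extended by $\Gamma_o(o,y)=0$. The probability of reaching $o$ from $x$ is $\Gamma(x,o)/\Gamma(o,o)$. Splitting the visits to $y\ne o$ at the first visit to $o$ gives
$$\Gamma_o(x,y)=\Gamma(x,y)-\frac{\Gamma(x,o)\Gamma(o,y)}{\Gamma(o,o)} .$$

(c) For $o\in B$, fact (b) and the Schur complement formula give
$$\det\Gamma[B]=\Gamma(o,o)\det\Gamma_o[B\setminus\{o\}],$$
where brackets denote principal submatrices. Since $1\le\Gamma_o(y,y)\le\Gamma(y,y)$, induction yields $0<\det\Gamma[B]\le\prod_{y\in B}\Gamma(y,y)$.

Now take $Q=\gamma P$. Choose $o\in B$ to minimize $\omega(o)/G(o,o)$, and let $B'=B\setminus\{o\}$. For $y\in B'$, fact (b) and $G(o,y)\le G(y,y)$ give
$$\begin{aligned}G_o(y,y)&=G(y,y)-G(o,y)+\frac{G(o,o)-G(y,o)}{G(o,o)}\,G(o,y)\\&\le\omega(y)+\frac{\omega(o)}{G(o,o)}\,G(y,y)\le2\omega(y).\end{aligned}\tag{A.2}$$

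Apply to $Z_B$ the shear
$$z'_o=z_o,\qquad z'_y=z_y-\frac{G(o,y)}{G(o,o)}z_o\quad(y\in B'),$$
which preserves volume. Let $z=G^T\mu\in Z$. Since $\mathbf 1^T\mu=0$ and $\|\mu\|_1\le2$, we have $|z'_o|\le\omega(o)$. By (b), and then (a) applied to $G_o$ and $B'$,
$$z'_y=\sum_x\mu(x)G_o(x,y)=\sum_{b\in B'}\nu(b)G_o(b,y)\qquad(y\in B')$$
for some $\nu$ with $\|\nu\|_1\le2$.

The L1 ball of radius $2$ in $\mathbb R^{r-1}$ has volume $4^{r-1}/(r-1)!$. Using (c) and (A.2),
$$\operatorname{vol}(Z_B)\le2\omega(o)\,\frac{4^{r-1}}{(r-1)!}\det G_o[B']\le\frac{2\cdot8^{r-1}}{(r-1)!}\prod_{y\in B}\omega(y).$$
This is the stated bound. For $r=1$ the empty determinant is $1$. ∎

### A.3 Proof of Theorem 5.3

**Construction.** Set
$$\ell=\lfloor H/w\rfloor,\qquad p=\frac{1-1/w}{\gamma}\in[0,1],\qquad\rho=\gamma(1-p)w=1-\frac wH\in[0,\gamma].$$
There are $2L$ lanes of length $\ell$, with states $x_{jt}^{\pm}$ for $1\le j\le L$ and $1\le t\le\ell$. Let $\nu$ be uniform on the $2L$ states with $t=1$. Under $a_1$, a lane state stays in place with probability $p$. Otherwise it advances along its lane, or restarts from $\nu$ if $t=\ell$. Two further states $o^+$ and $o^-$ move to $\nu$ under $a_1$. At all of these states, $a_2$ leads to $o^-$. The states added below have no incoming transitions, so they do not affect the values of these states.

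For a reward $R$ with value $V$, define
$$r_j(t)=R(x^+_{jt})-R(x^-_{jt}),\qquad U_j(t)=V(x^+_{jt})-V(x^-_{jt}),\qquad U_j(\ell+1)=0 .$$
The Bellman equation on a lane reads
$$V(x^\pm_{jt})=wR(x^\pm_{jt})+\rho V(x^\pm_{j,t+1}), \tag{A.3}$$
where $V(x^\pm_{j,\ell+1})$ stands for $\nu^TV$. Hence $U_j(t)-\rho U_j(t+1)=wr_j(t)$, and
$$Y_j(t):=w\sum_{u\ge t}r_j(u)=U_j(t)+(1-\rho)\sum_{u>t}U_j(u).$$
As a linear function of $V$, the quantity $Y_j(t)$ has coefficients that sum to zero and have L1 norm at most $2(1+(1-\rho)\ell)\le4$.

Let $\theta_t=(\ell-t+1)/\ell$. For $j\le L$ and $t\le\ell$, consider the two linear functions
$$\tfrac16\Bigl(Y_j(1)\pm\bigl(Y_j(t)-\theta_tY_j(1)\bigr)\Bigr).$$
Each has coefficients that sum to zero and have L1 norm at most $2$. Each therefore equals $(q-q')^TV$ for two probability vectors $q,q'$ on the lane states. For each function, add a test state that moves to $q$ under $a_1$ and to $q'$ under $a_2$.

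Finally, add one test state that moves to $o^+$ under $a_1$. Under $a_2$ it moves to $o^+$ or $o^-$ with probabilities $3/4$ and $1/4$. Its margin is
$$\tfrac14\bigl(V(o^+)-V(o^-)\bigr)=\tfrac14\bigl(R(o^+)-R(o^-)\bigr).$$
In total, $n=4L\ell+3$.

**Influence.** The expert visits each state outside the lanes at most once, so these states have influence at most $1$. Let $y$ be a lane state, $V=Ge_y$ and $v=\nu^TV$. Unrolling (A.3) gives $\rho^\ell v\le V\le w+v$ on the lanes, and
$$v\le\frac w{2L}+\rho^\ell v .$$
Thus $(1-\rho^\ell)v\le1/2$. Every other state enters the lanes within two steps, so $\gamma^2\rho^\ell v\le V\le w+v$ everywhere. Since $\gamma\ge\rho^\ell$,
$$\omega(y)\le w+(1-\rho^{3\ell})v\le w+3(1-\rho^\ell)v\le3w .$$

**Margin.** Let
$$d_j=\max_{1\le t\le\ell+1}|Y_j(t)-\theta_tY_j(1)|,$$
where the term with $t=\ell+1$ is zero. If $M(R)\ge1$, the test states force $Y_j(1)\ge6+d_j$ and $R(o^+)-R(o^-)\ge4$. Consequently
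$$\|R\|_1\ge\frac{6L}w+4+\frac1w\sum_jd_j . \tag{A.4}$$

Consider the reward with $R(x^\pm_{jt})=\pm3/(w\ell)$, $R(o^-)=-4$, and zeros elsewhere. Its norm is $6L/w+4$. It has $Y_j(t)=6\theta_t$, so every test state has margin $1$. By symmetry $\nu^TV=0$. Hence $V(o^-)=-4$, and (A.3) gives $|V|\le3$ on the lanes. At lane states and at $o^\pm$, action $a_1$ leads into the lanes and $a_2$ leads to $o^-$, so the margin there is at least $1$.

Together with (A.4), this proves $1/\beta=6L/w+4$. Since $L\ge w$ and $\ell\ge H/(2w)$,
$$\frac w{10}\le\beta L\le\frac w6,\qquad L\ell\ge\frac H{20\beta}. \tag{A.5}$$

**Property 1.** If $M(R)>0$, then $Y_j(1)>0$ for all $j$. Each of the $L$ pairs of lanes thus contains a rewarded state, and $L\ge w/(10\beta)$.

**Property 2.** If $N<L$, then $\beta_N=0$ by the preceding argument. By (A.5), it remains to consider $L\le N\le L\ell/4$. Let $\|R\|_0\le N$ and $M(R)=1$. If there is no such reward, then again $\beta_N=0$.

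Let $N_j\ge1$ be the number of $t$ with $r_j(t)\ne0$. Since $\sum_jN_j\le N$, at least $L/2$ indices $j$ have $N_j\le2N/L\le\ell/2$. For each of these, the sequence $r_j$ has a run of zeros of length at least
$$\frac{\ell-N_j}{N_j+1}\ge\frac{\ell}{4N_j}\ge\frac{\ell L}{8N}.$$
If the run occupies the positions $t,\dots,t'-1$, then $Y_j(t)=Y_j(t')$, whereas $\theta_t-\theta_{t'}\ge L/(8N)$. As $Y_j(1)\ge6$, this gives $d_j\ge3L/(8N)$. By (A.4),
$$\|R\|_1\ge\frac{1+\varepsilon}\beta,\qquad\text{where }\varepsilon=\frac{3\beta L^2}{16wN}\le1 .$$
Therefore, using (A.5),
$$\frac{M(R)}{\|R\|_1}\le\beta-\frac{\beta\varepsilon}2=\beta-\frac{3(\beta L)^2}{32wN}\le\beta-\frac w{1100N}.$$

**Property 3.** A solution of (2.1) has norm $1/\beta$, so (A.4) forces $d_j=0$ for all $j$. Then $r_j(t)=Y_j(1)/(w\ell)\ne0$ for all $j$ and $t$. The solution thus has at least $L\ell=(n-3)/4$ nonzero entries, and (A.5) completes the proof. ∎

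### A.4 Proof of Lemma 6.1

Each column of $G$ is a fixed vector with span at most $\omega$. By Hoeffding's inequality and a union bound over the $n^2k$ entries, with probability at least $1-\delta$,
$$\|(\hat P_a-P_a)G\|_\infty\le\Delta\qquad\text{for all }a .$$
The rows of $\hat G$ are nonnegative and sum to $H$. The identity $\hat G-G=\gamma\hat G(\hat P-P)G$ therefore gives $\|\hat G-G\|_\infty\le\gamma H\Delta$. Finally,
$$\hat F_{ai}^T-F_{ai}^T=(\hat P(i)-P(i))G-(\hat P_a(i)-P_a(i))G+(\hat P(i)-\hat P_a(i))(\hat G-G).$$
Each entry is at most $2\Delta+2\gamma H\Delta=2H\Delta$ in absolute value. ∎

### A.5 Proof of Corollary 7.1

We may assume $N<n$, since otherwise $B=S$ works. Let $t_y=\max_x\mathbb E_x\tau_y$. Averaging the inequality $\mathbb E_x\tau_y\le\mathbb E_x\tau_z+\mathbb E_z\tau_y$ over $z\sim\pi$ gives $t_y\le K+\sum_z\pi(z)\mathbb E_z\tau_y$. The return time formula gives $t_y\ge1/\pi(y)-1$. Hence
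$$n-1\le\sum_y\pi(y)t_y\le2K. \tag{A.6}$$
In particular, some state has $t_y\le2K$, which settles the case $N<12C$.

Suppose $N\ge12C$. By (A.6) we have $K\ge N/2$, so we may choose $\gamma\in(0,1)$ with $H=24CK/N$. Equation (A.1) gives $G(y,y)\le\pi(y)(H+t_y)$. Thus $\operatorname{tr}G\le H+2K$.

Adjoin an isolated absorbing state. Let $R^\circ$ equal $1/H$ on $S$ and zero at the new state. Its value is $1$ on $S$ and $0$ at the new state. By Lemma 2.1(1), in the enlarged chain
$$\|R^\circ\|_\omega\le\frac1H\sum_{y\in S}G(y,y)\le1+\frac{2K}H .$$
Corollary 5.1 gives a reward supported on a set $B\subseteq S$ with $|B|\le N$. Its value $V$ also vanishes at the new state, so
$$\max_{x\in S}|V(x)-1|\le\frac{2C}N\Bigl(1+\frac{2K}H\Bigr)\le\frac13 .$$
In particular, $B$ is nonempty. No reward is collected before $\tau_B$, so $V(x)=\mathbb E_x[\gamma^{\tau_B}V(X_{\tau_B})]$, where $(X_t)$ is the chain. It follows that $\mathbb E_x\gamma^{\tau_B}\ge1/2$ for every $x\in S$.

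Let $\zeta$ be an independent random time with $\mathbb P(\zeta\ge t)=\gamma^t$ for integers $t\ge0$. Then $\mathbb P_x(\tau_B\le\zeta)\ge1/2$ and $\mathbb E\zeta\le H$. The number $t^*=\max_x\mathbb E_x\tau_B$ is finite by irreducibility. The Markov property at time $\zeta$ gives $t^*\le H+t^*/2$. Hence $t^*\le2H=48CK/N$. ∎
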